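# Uniform acceleration of reverse McCormick propagation by redundant linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Reverse McCormick propagation tightens convex relaxations by repeated passes through the graph of the constraints. Convexity is guaranteed when the number of passes is fixed in advance, but the number needed to approach the limit is unbounded even among problems of fixed size. It is shown here that this is a defect of the formulation. Every feasible problem with $n_f$ continuous factors on a box can be enlarged by redundant linear inequalities in new dependent variables, so that a prescribed number of passes matches arbitrarily many passes on the original problem up to a fraction $\varepsilon$ of each variable's range. The numbers of inequalities and of passes are quasi-polynomial in $n_f/\varepsilon$ and independent of the constants and intrinsic functions. The guarantee holds on the convex hull of the feasible values of the independent variables, outside a boundary layer of relative width $\varepsilon$. In general only the existence of the inequalities is proved. For the linear constraints of a discounted Markov decision process the construction is explicit.

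**Keywords** Constraint propagation · McCormick relaxations · Global optimization · Markov decision processes · Monotone circuits

**Mathematics Subject Classification** 90C26 · 65K05 · 90C40 · 68Q06

## 1 Introduction

Consider the factorable constraints

$$G(z,p)\le 0,\qquad H(z,p)=0,\qquad z\in\boldsymbol x,\quad p\in\boldsymbol p, \tag{1}$$

where $\boldsymbol x$ and $\boldsymbol p$ are boxes, and let $X(p)$ be the set of feasible $z$ for a given $p$. Reverse McCormick propagation, due to Wechsung, Scott, Watson and Barton [21], encloses $X(p)$ between a convex function $\check X(p)$ and a concave function $\hat X(p)$. A pass evaluates the factors forward, imposes the constraints, and carries the result back to the variables. Passes can be repeated.

As noted in [21, Sect. 6.1], the convexity guarantee requires the same number of passes for every $p$. One therefore cannot simply iterate at each point until progress stops, and the slowest point sets the cost. This paper asks whether long runs are ever essential. Can a very long run on a small problem produce a relaxation that no short run on a moderately larger problem can approach?

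### 1.1 Review of work on slow propagation

Slow convergence is a familiar feature of interval propagation [17]. Bordeaux et al. [6] showed that deciding whether the limit is empty is NP-complete for integer variables. Belotti et al. [4] computed the limit for continuous linear constraints by a linear program. Lebbah and Lhomme [14] used extrapolation, and Benhamou and Granvilliers [5] generated redundant constraints symbolically. These works concern the bounds for one box, whereas here a whole convex function of $p$ must be approximated.

For relaxations, Stuber et al. [20] treated implicit functions by fixed-point iterations, and Cao and Khan [7] did so by solving a convex program at each $p$. Kannan and Barton [13] analyzed reduced-space bounds as the boxes shrink. Ye and Scott [22] extended the McCormick rules to empty arguments. We know of no earlier bound on the number of passes that is independent of the data, with or without reformulation.

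### 1.2 Connection to convex circuits and dynamic programming

On linear constraints, a finite run builds its relaxations from affine functions by maxima and nonnegative combinations. Such circuits are also known as input-convex networks [3]. They cannot represent all efficiently computable convex functions concisely [11]. Even the value of the assignment linear program needs exponential size if it is to be represented exactly [12]. A description of the limit as a convex program therefore does not answer the question.

Convex monotone iterations are closely related to Markov decision processes [1], with passes playing the role of value iteration. For effective horizon $\Gamma$, value iteration can need on the order of $\Gamma$ steps [18]. Policy iteration and linear programming are not circuits of the required kind. Deterministic processes admit path-based algorithms whose cost is independent of the horizon [15]. For general transition probabilities we construct a monotone circuit whose size depends on $\Gamma$ only through $\log\Gamma$ and is quasi-polynomial in the number of states (Theorem 1).

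### 1.3 Replacing passes with redundant constraints

Let (1) be feasible, with $n_f$ continuous factors, and put $N=2n_f$. We show that for an absolute constant $c$ there exist at most

$$\varepsilon^{-c}\,(N\log\varepsilon^{-1})^{c\log^2N}$$

redundant linear inequalities with the following property. After

$$\varepsilon^{-c}\,(N\log\varepsilon^{-1})^{c\log N}$$

passes on the enlarged problem, the relaxations are as tight as those from any number of passes on (1), up to a fraction $\varepsilon$ of each variable's range (Theorems 2 and 3).

There are three limitations. The comparison holds on the convex hull of the feasible $p$, minus a boundary layer of relative width $\varepsilon$, so nothing is claimed about detecting infeasibility outside that hull. The coefficients depend on the limit, and no efficient way to find them is given. Finally, the bounds assume exact arithmetic and are too large for direct use.

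Section 2 outlines the argument and Sect. 3 fixes the definitions. Discounted linear constraints are treated in Sect. 4, and the general case is reduced to them in Sect. 5. Section 6 returns to propagation and to lower bounds in global optimization. Section 7 gives an example and Sect. 8 concludes.

## 2 Method description

Suppose a chain of inequalities yields $u_s\ge r+(1-\eta)u_s$ with $\eta$ small. Propagation traverses this loop about $1/\eta$ times, while dividing by $\eta$ gives the answer at once. The best chain, and with it $\eta$, depends on $p$. We therefore keep one copy of the computation for each rounded value of $\eta$. This combines the loop removal of state reduction [10] with the geometric rounding common in approximation schemes.

Loops can be nested, and every level of nesting multiplies the number of copies. Lemma 4 shows that logarithmically many levels suffice. It is motivated by the Freidlin–Wentzell hierarchy of cycles [8] but needs no separation of time scales. The halving recursion resembles those used for parity games [16].

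For general constraints, tangents to the update rules give linear inequalities among the limiting relaxations. Propagation is slow when some of these functions nearly coincide after scaling and removal of their affine parts. We move such functions apart while almost preserving the directions of their differences. Convexity in $p$ then shows that the perturbed inequalities still determine the limit, and Sect. 4 applies with a horizon that depends only on $N$ and $\varepsilon$.

## 3 Preliminary definitions and results

Logarithms are to base 2, and vector inequalities are componentwise.

### 3.1 Local propagation schemes

Following [21], a McCormick object consists of two intervals, a *box part* and a *relaxation part*. It encloses the points of their intersection. A rule is *inclusion monotonic* if larger arguments give larger results. It is *coherently concave* if the box part of the result depends only on the box parts of the arguments and, with these fixed, the result at a convex combination of relaxation parts contains the same combination of the results.

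**Assumption 1** The $n_f$ factors of (1), which include the variables, are continuous on $\boldsymbol x\times\boldsymbol p$, and (1) has a feasible point.

**Definition 1** Fix $d\ge3$. An *update* acts on the objects of at most $d$ factors and replaces some of them. It must be inclusion monotonic, coherently concave and *sound*: if its arguments enclose the factor values of a feasible point, so do its results.

A *local scheme* is a finite sequence of updates, the same for all $p$. It starts from $(\boldsymbol x_k,\boldsymbol x_k)$ for $z_k$, from $(\boldsymbol p_k,[p_k,p_k])$ for $p_k$, and from the whole real line for the other factors.

By [21, Theorem 4 and Sect. 5], any number of forward and reverse passes is a local scheme with $d=3$.

Let $N=2n_f$, and let $y(z,p)\in\mathbb R^N$ list the factors and their negatives. Define the compact convex sets

$$Y=\operatorname{conv}\{y(z,p):(z,p)\text{ feasible}\},\qquad D=\operatorname{conv}\{p:X(p)\ne\emptyset\},$$

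and the ranges $w_i=\max_Yy_i-\min_Yy_i$. A point of $Y$ *lies over* $p$ if its independent variables equal $p$. The relaxation parts computed by a scheme are recorded as a vector $\check y(p)$ of lower bounds, a concave relaxation being a lower bound on the negative of a factor. Finally, let

$$D_\varepsilon=\{p\in D:\ p+\varepsilon(p-q)\in D\text{ for all }q\in D\}.$$

These compact sets exhaust the relative interior of $D$ as $\varepsilon\downarrow0$. If $D$ is a box, $D_\varepsilon$ is the concentric box scaled by $(1-\varepsilon)/(1+\varepsilon)$.

**Lemma 1** *Consider an update in a local scheme and a point $y\in Y$. If the relaxation parts of the factors involved contain the corresponding coordinates of $y$ before the update, they do so afterwards.*

*Proof* The box parts do not depend on $p$. By soundness they therefore contain the factor values of every feasible point. Write $y$ as a convex combination of vectors $y^t$ belonging to feasible points. Keep the box parts and replace the relaxation parts of the arguments by the degenerate intervals at $y^t$. By soundness the result contains the coordinates of $y^t$. Coherent concavity gives the same statement for $y$, and inclusion monotonicity transfers it to the actual arguments. □

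### 3.2 Convex circuits

**Definition 2** A *convex circuit* is a directed acyclic graph whose sources are affine functions of the inputs and whose other nodes are maxima or nonnegative linear combinations of earlier nodes. Its *size* is the number of nodes and arcs. Its *depth* is the length of a longest path.

### 3.3 Jensen functionals

**Definition 3** A *Jensen functional* is a map $J(g)=\sum_t\lambda_tg(q_t)-g(\sum_t\lambda_tq_t)$, with finitely many $q_t\in D$ and convex weights $\lambda_t$. For bounded $g:D\to\mathbb R$, let $\|g\|=\sup_J|J(g)|$.

Each $J$ is linear, vanishes on affine functions and is nonnegative on convex functions. Also $\|g\|\le\sup g-\inf g$. The following standard fact shows that $\|\cdot\|$ is a norm modulo affine functions.

**Lemma 2** *For bounded $g$ there is an affine $\ell$ with $|g-\ell|\le\|g\|$ on $D$.*

*Proof* The convex and concave envelopes $\check g,\hat g$ satisfy $\hat g-\|g\|\le g\le\check g+\|g\|$. By separation, some affine $\ell$ lies between the concave function on the left and the convex function on the right. Now use $\check g\le g\le\hat g$. □

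## 4 Discounted linear constraints

**Definition 4** A *discounted system* with horizon $\Gamma\ge1$ has states $1,\dots,n$, an absorbing state $0$, and $m$ actions, at least one for each of the states $1,\dots,n$. Action $a$ belongs to state $i(a)$ and has a probability vector $P_a$ on $\{0,\dots,n\}$ with $P_{a0}\ge1/\Gamma$. It stands for the inequality

$$u_{i(a)}\ge r_a+P_a\cdot u,\qquad u_0=0. \tag{2}$$

A *policy* $\pi$ selects one action for each state and thereby defines a Markov chain.

The vectors $P_a$ are fixed. The inputs of our circuits are $r\in\mathbb R^m$ and a starting estimate $v\in\mathbb R^n$, with $v_0=0$. Unit vectors are written $e_j$.

### 4.1 Moves and solvers

**Definition 5** An *averaging circuit* is a convex circuit built from the leaves $v_0,\dots,v_n$ by maxima and by *averages* $cr_a+\lambda g'+(1-\lambda)g''$, where $c\ge0$, $\lambda\in[0,1]$ and $g',g''$ are earlier nodes.

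The only *branch* of a leaf is the leaf itself. A branch of a maximum is a branch of one of its arguments. A branch of an average is obtained by substituting branches for $g'$ and $g''$.

A branch is a linear form $f\cdot r+q\cdot v$, where $f\ge0$ and $q$ is a probability vector on $\{0,\dots,n\}$. We denote it by $(f,q)$. Every node is the maximum of its branches.

**Definition 6** A branch $(f,q)$ is an *$i$-move* if

$$q=e_i+\sum_af_a\,(P_a-e_{i(a)}). \tag{3}$$

A *solver* is an averaging circuit with outputs $T_1,\dots,T_n$ such that all branches of $T_i$ are $i$-moves and the idle move $(0,e_i)$ is among them.

One solver is the Bellman step $B_i=\max\{v_i,\ r_a+P_a\cdot v:i(a)=i\}$, of size $O(mn)$ and depth $O(n)$. The circuit "$T$ followed by $T'$" is obtained by substituting $T'_j$ for each leaf $v_j$, $j\ge1$, of $T$. It is again a solver. Among its branches are those that first make a move of $T$ and then move the mass at each state $j$ by a chosen move of $T'_j$.

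### 4.2 Elimination of one loop

**Lemma 3** *Let $W$ be a node of an averaging circuit of depth $\Delta\ge1$, all of whose branches are $s$-moves. There is an averaging circuit with a node $W^*$ such that:*

1. *All branches of $W^*$ are $s$-moves, and the idle move is one of them.*
2. *If $(f,q)$ is a branch of $W$ with $\eta:=1-q_s\ge1/\Gamma$, then for some $0<\beta\le6\eta$ the node $W^*$ has the branch*

$$\big(f/\beta,\ e_s+(q-e_s)/\beta\big). \tag{4}$$

*The depth is at most $3\Delta+1$, and the size grows by a factor $O((\Delta\log2\Gamma)^3)$.*

*Proof* Let $\mathcal B$ consist of the powers $(1+1/\Delta)^{-l}$, $l=0,1,\dots$, down to the first one, $\beta_{\min}$, that is at most $1/\Gamma$. Then $|\mathcal B|=O(\Delta\log2\Gamma)$. For each node $g$ and $\beta\in\mathcal B$ define a node $g^\beta$ as follows, omitting it when no option is available.

- For the leaf $v_s$, put $g^\beta=v_s$ for every $\beta$. For any other leaf, define only $g^1=g$.
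- For a maximum, take the maximum of the existing nodes $(g')^\beta$ over its arguments $g'$.
- For an average, take the maximum of

$$\frac c\beta r_a+\frac{\lambda\beta'}\beta(g')^{\beta'}+\frac{(1-\lambda)\beta''}\beta(g'')^{\beta''}+\Big(1-\frac{\lambda\beta'+(1-\lambda)\beta''}\beta\Big)v_s$$

over all $\beta',\beta''$ for which both nodes exist and $\lambda\beta'+(1-\lambda)\beta''\le\beta$. Each option is formed by two averages.

By induction, every branch of $g^\beta$ has the form (4) for a branch $(f,q)$ of $g$. The transformation (4) preserves $s$-moves.

Conversely, let $(f,q)$ be a branch of a node $g$ of depth $l$. We claim that (4) is a branch of $g^\beta$ for some

$$\beta\le(1+1/\Delta)^l\,(1-q_s+\beta_{\min}).$$

For leaves take $\beta_{\min}$ or $1$. A maximum inherits the claim. For an average, round $\lambda\beta'+(1-\lambda)\beta''\in[\beta_{\min},1]$ up to $\mathcal B$, which costs a factor of at most $1+1/\Delta$.

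At $W$ this gives $\beta\le3(\eta+1/\Gamma)\le6\eta$. Let $W^*$ be the maximum of $v_s$ and all the $W^\beta$. □

### 4.3 A separator for Markov chains

**Lemma 4** *Fix a policy and a nonempty set $S\subset\{1,\dots,n\}$. There are a state $s\in S$ and sets $S_j\subset S\setminus\{s\}$, for $j\in S\setminus\{s\}$, with $j\in S_j$ and $|S_j|\le|S|/2$, that have the following property.*

*Divide the path of the chain into phases, where a phase that starts at $j$ ends on leaving $S_j$. From every starting state, the expected number of phases until the chain leaves $S\setminus\{s\}$ is at most $3n^2$.*

*Proof* Merge all states outside $S$ into one state $*$, from which the chain jumps uniformly into $S$. The resulting chain is irreducible. Let $\mu$ be its stationary law, and let $\rho(j,l)$ be the expected time to travel from $j$ to $l$ and back. Then $\rho$ is a metric. For any finite irreducible chain and $l\ne j$, an excursion from $j$ visits $l$ with probability

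$$\frac1{\mu_j\,\rho(j,l)}; \tag{5}$$

see [2, Corollary 2.8].

Among the closed $\rho$-balls with center in $S$ that contain more than half of $S$, choose one of least radius $R$. Let $s$ be its center, and put

$$S_j=\{l\in S:\rho(j,l)<\rho(j,s)/2\}.$$

If $\rho(j,s)\le2R$, then $S_j$ lies in a ball of radius less than $R$. Otherwise $S_j$ is disjoint from the chosen ball. In both cases $|S_j|\le|S|/2$.

Call an excursion from $j$ *long* if it leaves $S_j$, and *final* if it visits $s$ or $*$. Final excursions are long. By (5), each $l\in S\setminus S_j$ is at most twice as likely to be visited as $s$. Hence $\Pr(\text{long})\le(2n+1)\Pr(\text{final})$.

Distinct phases starting at $j$ end in distinct long excursions, none later than the first final one. The excursions are independent and identically distributed, so the expected number of these phases is at most $2n+1\le3n$. Summing over $j$ completes the proof. □

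### 4.4 The recursive construction

**Theorem 1** *Consider a discounted system, let $0<\theta<1$, and put $L=n\lceil\log(4\Gamma/\theta)\rceil$. There is an explicitly constructed solver $T$ of size $mL^{O(\log^22n)}$ and depth $L^{O(\log2n)}$ such that, for all $r$ and $v$:*

1. *If $u$ satisfies all inequalities (2) and $v\le u$, then $v\le T(r,v)\le u$.*
2. *If $u$ satisfies (2) with equality for the actions of some policy, then $T_i(r,v)\ge u_i-\theta\max_j(u_j-v_j)^+$ for all $i$.*

*Proof* Put $t=6n^2\lceil\log4\Gamma\rceil$ and $\theta_0=\min\{\theta,1/(4\Gamma t)\}$. Call a solver *$k$-complete* if, for every policy $\pi$, every $S\subset\{1,\dots,n\}$ with $|S|<2^k$ and every $i\in S$, its $i$th output has a branch $(f,q)$ with $f$ supported on $\pi(S)$ and $q(S)\le\theta_0$.

Such a $q$ is within $\theta_0$, in total variation, of the exit distribution $E_i$ from $S$. Indeed, put $E_j=e_j$ for $j\notin S$. Then (3) and the Markov property give $\sum_jq_jE_j=E_i$, so that $q-E_i=\sum_{j\in S}q_j(e_j-E_j)$.

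The identity is $0$-complete. Given a $k$-complete solver $T$, build the following solvers.

- $U$ is the $t$-fold repetition of $T$.
- $W$ is $B$ followed by $U$.
- $W^*$ results from applying Lemma 3 to each output $W_s$.
- $T'$ is the $\lceil24\ln(1/\theta_0)\rceil$-fold repetition of "$U$ followed by $W^*$".

We show that $T'$ is $(k+1)$-complete. Fix $\pi$ and a nonempty $S$ with $|S|<2^{k+1}$, and take $s$ and the $S_j$ from Lemma 4. All moves chosen below use only actions in $\pi(S)$ and leave mass outside $S$ idle.

Since $|S_j|<2^k$, one application of $T$ simulates one phase with error at most $\theta_0$. By Markov's inequality, each block of $6n^2$ exact phases leaves $S\setminus\{s\}$ with probability at least $1/2$. Thus $U$ has, from every state, a move that leaves mass at most

$$1/(4\Gamma)+t\theta_0\le1/(2\Gamma)$$

in $S\setminus\{s\}$.

Preceding these moves by the action $\pi(s)$ gives a branch $(f,q)$ of $W_s$ with $q_0\ge1/\Gamma$ and $q(S\setminus\{s\})\le1/(2\Gamma)$. Hence $\eta=1-q_s\ge1/\Gamma$, and $q$ has mass at least $\eta/2$ outside $S$. By Lemma 3, $W_s^*$ has a move with mass at least $1/12$ outside $S$.

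Consequently, "$U$ followed by $W^*$" can move at least $1/24$ of the mass out of $S$ from any state of $S$. The repetitions reduce the remaining mass to at most $\theta_0$, as required.

Each level of the recursion multiplies the depth bound by $L^{O(1)}$. By Lemma 3, level $k$ therefore multiplies the size bound by $L^{O(k)}$. Stopping at $k=\lfloor\log n\rfloor+1$ gives the stated bounds.

Finally, (3) shows that every $i$-move satisfies

$$f\cdot r+q\cdot u=u_i+\sum_af_a\,(r_a+P_a\cdot u-u_{i(a)}).$$

Together with the idle move, this proves assertion 1. Assertion 2 follows by using the branch supplied by completeness for $S=\{1,\dots,n\}$. □

*Remark 1* Let $u^*$ be the optimal value of the Markov decision process. Both assertions apply to $u^*$. Thus, for $v\le u^*$, one evaluation of $T$ reduces the maximum-norm error by the factor $\theta$, for every reward vector $r$.

## 5 General factorable constraints

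Throughout this section Assumption 1 holds and $0<\varepsilon\le1/4$. Implied constants depend only on $d$. Put

$$\Psi=170N^5/\varepsilon,\qquad\theta=\varepsilon/(252N\Psi^2). \tag{6}$$

### 5.1 A bound for all local schemes

**Lemma 5** *There are bounded convex functions $V_1,\dots,V_N$ on $D$ with the following properties.*

1. *$V_i(p)\le y_i$ whenever $y\in Y$ lies over $p$, and $\|V_i\|\le w_i$.*
2. *Every local scheme satisfies $\check y_i(p)\le V_i(p)+\varepsilon w_i/2$ whenever $p\in D_\varepsilon$ and $w_i>0$.*
3. *For each $p\in D$ there are a matrix $A\ge0$ of spectral radius less than one and affine functions $\ell_i$ such that each $g_i=V_i-\sum_jA_{ij}V_j+\ell_i$ is nonnegative on $D$ and vanishes at $p$. Each $g_i$ lies in one of at most $N^{d+1}$ function spaces of dimension at most $2d+2$, and these spaces do not depend on $p$.*

*Proof* Identify a set $R$ of at most $d$ factors with its at most $2d$ coordinates. For $i\in R$ let

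$$F_{i,R}(v)=\min\{y_i:y\in Y,\ y_j\ge v_j\text{ for }j\in R\},$$

with value $+\infty$ if there is no such $y$. This function is convex, nondecreasing and lower semicontinuous. Let $b_i(p)=\pm p_k$ if coordinate $i$ is $\pm p_k$, and $b_i(p)=\min_Yy_i$ otherwise. Put

$$F_i(v,p)=\max\Big\{b_i(p),\ \max_{R\ni i}F_{i,R}(v)\Big\}.$$

If $y\in Y$ lies over $p$, then $F(y,p)\le y$.

For $\zeta>0$, the set of $(v,p)$ with $v\ge F(v,p)-\zeta\mathbf 1$ is convex. Its section at any $p\in D$ is nonempty, bounded below and closed under infima. The least element $V^\zeta(p)$ of the section is therefore convex in $p$. Monotonicity of $F$ and minimality give

$$V^\zeta(p)=F(V^\zeta(p),p)-\zeta\mathbf 1\le y-\zeta\mathbf 1 \tag{7}$$

for every $y\in Y$ over $p$. Since also $V_i^\zeta\ge\min_Yy_i-\zeta$, property 1 holds for $V^\zeta$.

As $\zeta\downarrow0$, the functions $V^\zeta$ increase to a finite limit $V^0$. Lower semicontinuity gives $V^0(p)\ge F(V^0(p),p)$. We claim that $\check y(p)\le V^0(p)$ throughout any local scheme. This holds initially. If it holds before an update on $R$, then a minimizer $y$ for $F_{i,R}(V^0(p))$ lies in the relaxation parts of the factors in $R$. By Lemma 1, the new lower bound is at most $y_i\le V_i^0(p)$. This proves the claim.

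Pointwise convergence of finite convex functions is uniform on compact subsets of the relative interior [19, Theorem 10.8]. Hence property 2 holds for $V=V^\zeta$ with $\zeta$ small enough.

Now fix $p\in D$ and $y\in Y$ over $p$. By (7), $V(p)$ is interior to the domain of each $F_{i,R}$. Linearize a term attaining the maximum in $F_i$. This gives

$$F_i(v,q)\ge A_i\cdot v+\ell_i'(q)\quad\text{for all }v,q,$$

with equality at $(V(p),p)$. Here either $A_i\ge0$ is supported on one set $R\ni i$ and $\ell_i'$ is constant, or $A_i=0$ and $\ell_i'=b_i$.

By (7), $g_i=V_i-A_i\cdot V-\ell_i'+\zeta$ is nonnegative and vanishes at $p$. It lies in the span of $1$, $b_i$ and the $V_j$ with $j\in R$, for some $R\ni i$. Finally, $y\ge F(y,p)$ gives

$$y-V(p)\ge A\,(y-V(p))+\zeta\mathbf 1.$$

Since $y-V(p)$ is positive, the spectral radius of $A$ is less than one. □

### 5.2 A finite list of inequalities

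If all $V_i$ are affine, they can be used directly in Theorem 2. We therefore assume in Sects. 5.2–5.4 that some $V_i$ is not.

**Lemma 6** *There are bounded convex functions $h_1,\dots,h_n$, with $n\le N$ and $\|h_j\|\le2N$, that are distinct modulo affine functions. Each nonaffine $V_i$ equals $c_ih_j$ plus an affine function, for some $j$ and some $0<c_i\le w_i$.*

*Moreover, there is a list of $(N/\varepsilon)^{O(1)}$ inequalities, valid on $D$, of the form*

$$g_a:=\ell_a+\sum_{j\ne i}\alpha_{aj}(h_i-h_j)+\kappa_ah_i\ge0,\qquad i=i(a). \tag{8}$$

*Here $\ell_a$ is affine, $\alpha_{aj}\ge0$, $\kappa_a+\sum_j\alpha_{aj}>0$, and $|\kappa_a|\le\sigma_a:=\sup_Dg_a$. For every $p\in D$ and every $i$, some $a$ with $i(a)=i$ satisfies $g_a(p)\le\theta\sigma_a$.*

*Proof* For each $i$ choose a Jensen functional whose value at $V_i$ is at least $\|V_i\|/2$. Let $\Lambda$ be the average of these $N$ functionals. Since the $V_i$ are convex, $c_i=\Lambda(V_i)$ satisfies $\|V_i\|/(2N)\le c_i\le w_i$. Group the nonaffine functions $V_i/c_i$ into classes modulo affine functions, and let the $h_j$ be representatives. Then $\Lambda(h_j)=1$ and $\|h_j\|\le2N$.

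Fix $p$ and a class, and take $A$ from Lemma 5. The matrix $(A_{kl}c_l/c_k)$, with $k,l$ in the class, is similar to a principal submatrix of $A$. Its spectral radius is less than one, so some row $k$ has sum less than one.

Express the corresponding $g_k$ through the $h_j$. The coefficient of the given class is positive and the others are nonpositive. This is an inequality (8) that is tight at $p$. Applying $\Lambda$ gives $\kappa_a=\Lambda(g_a)$, and hence $|\kappa_a|\le\sigma_a$.

Collect these inequalities for all $p$, and group them by $i(a)$ and by a space from Lemma 5 that contains $g_a$. If a group contains an inequality with $g_a\equiv0$, keep only that one. Otherwise scale its members to $\sigma_a=1$ and keep a maximal $\theta$-separated subset in the supremum norm. A volume comparison bounds the size of this subset by $(3/\theta)^{2d+2}$. Every member is within $\theta$ of one that is kept, which proves the last assertion. □

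### 5.3 Compression of scales

The distances between the $h_j$ can be arbitrarily small. The next lemma removes this dependence on the data.

**Lemma 7** *Let $\omega=\theta/(4N^2)$. There are bounded functions $\tilde h_1,\dots,\tilde h_n$ and numbers $K_{ij}>0$ such that $\|\tilde h_i-h_i\|\le\theta$ and, for $i\ne j$,*

$$\|\tilde h_i-\tilde h_j\|\ge\omega^N,\qquad\|\tilde h_i-\tilde h_j-K_{ij}(h_i-h_j)\|\le\theta\,\|\tilde h_i-\tilde h_j\|.$$

*Proof* Number the functions in farthest-first order [9]. For $j\ge2$, let $\delta_j$ be the distance from $h_j$ to a nearest earlier function $h_{j^-}$, and put $\delta_1=4N$. The $\delta_j$ are nonincreasing, and $h_1,\dots,h_t$ are pairwise at least $\delta_t$ apart. The edges $\{j,j^-\}$, labeled by $j$, form a tree. Set $K_1=1$, $\tilde h_1=h_1$, and

$$K_j=K_{j-1}\max\{1,\omega\delta_{j-1}/\delta_j\},\qquad\tilde h_j=\tilde h_{j^-}+K_j(h_j-h_{j^-}).$$

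The new lengths $\tilde\delta_j=K_j\delta_j$ satisfy $\omega\tilde\delta_{j-1}\le\tilde\delta_j\le\tilde\delta_{j-1}$, with equality on the left if $K_j>K_{j-1}$. In particular, each edge with $K_j>1$ has new length at most $4N\omega$. Thus $\|\tilde h_i-h_i\|\le4N^2\omega=\theta$.

For $i\ne j$, let $K_{ij}$ be the smallest multiplier on the tree path between them, and let $t$ be the largest index with $K_t=K_{ij}$. Edges labeled above $t$ have new length at most $\omega\tilde\delta_t$. Labels decrease toward the root, so these edges lie at the two ends of the path.

The rest of the path has constant multiplier $K_{ij}$ and joins two distinct vertices numbered at most $t$. Their new distance is at least $\tilde\delta_t$. Therefore

$$\|\tilde h_i-\tilde h_j\|\ge(1-N\omega)\tilde\delta_t\ge\tilde\delta_t/2\ge\omega^N.$$

Only the end edges contribute to $\tilde h_i-\tilde h_j-K_{ij}(h_i-h_j)$. Its norm is thus at most $N\omega\tilde\delta_t\le\theta\|\tilde h_i-\tilde h_j\|$. □

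We now transfer (8) to the new functions. With $i=i(a)$, put

$$\tilde\alpha_{aj}=\alpha_{aj}/K_{ij},\qquad\tau_a=\sum_{j\ne i}\tilde\alpha_{aj}\|\tilde h_i-\tilde h_j\|.$$

If $\tau_a=0$, then $\sigma_a\ge\kappa_a>0$. We may therefore scale each inequality so that $\sigma_a+\tau_a=1$.

By Lemma 7, replacing $h$ and $\alpha$ by $\tilde h$ and $\tilde\alpha$ changes $g_a$ by at most $\theta(\tau_a+|\kappa_a|)\le\theta$ in norm. Lemma 2 then gives an affine $\tilde\ell_a$ such that

$$\tilde g_a:=\tilde\ell_a+\sum_{j\ne i}\tilde\alpha_{aj}(\tilde h_i-\tilde h_j)+\kappa_a\tilde h_i\quad\text{satisfies}\quad g_a\le\tilde g_a\le g_a+2\theta\ \text{ on }D. \tag{9}$$

The coefficients are now bounded independently of the data:

$$\sum_j\tilde\alpha_{aj}\le\omega^{-N},\qquad|\kappa_a|\le1. \tag{10}$$

### 5.4 Stability of the compressed system

Fix $p\in D_\varepsilon$. For each $i$ choose an inequality as in the last assertion of Lemma 6, and index it by $i$. Then $\tilde g_i(p)\le3\theta$. Define matrices $M_0$ and $M$ by

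$$(M_0\psi)_i=\sum_{j\ne i}\tilde\alpha_{ij}(\psi_i-\psi_j),\qquad(M\psi)_i=(M_0\psi)_i+\kappa_i\psi_i.$$

The next lemma shows that the errors in (9) are amplified only polynomially, despite the large coefficients in (10).

**Lemma 8** *There is a vector $\psi$ with $\mathbf 1\le\psi\le\Psi\mathbf 1$ and $M\psi\ge\frac14\mathbf 1$.*

*Proof* For a Jensen functional $J$, let $\psi^J_j=J(\tilde h_j)$. Since $h_j$ is convex, Lemmas 6 and 7 and (9) give

$$-\theta\le\psi_j^J\le3N,\qquad(M\psi^J)_l=J(\tilde g_l). \tag{11}$$

We first account for the terms $\sigma_l$. Choose $q_i\in D$ with $\tilde g_i(q_i)\ge\sigma_i/2$. Since $p\in D_\varepsilon$,

$$J_i(g)=\frac{\varepsilon g(q_i)+g(p+\varepsilon(p-q_i))}{1+\varepsilon}-g(p)$$

is a Jensen functional. We have $J_i(\tilde g_l)\ge-3\theta$ for all $l$, and $J_i(\tilde g_i)\ge\varepsilon\sigma_i/4-3\theta$. Thus $\varphi=\sum_i\psi^{J_i}$ satisfies

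$$(M\varphi)_l\ge\varepsilon\sigma_l/4-3N\theta,\qquad-N\theta\le\varphi_l\le3N^2. \tag{12}$$

For the terms $\tau_l$ we use the device behind martingale crossing inequalities. For each ordered pair $i\ne j$, choose $J$ with $|\psi_i^J-\psi_j^J|\ge\|\tilde h_i-\tilde h_j\|/2$, and put

$$\chi_l^{ij}=-|\psi_l^J-\psi_i^J|\in[-4N,0].$$

Since $0\le\tilde g_l\le\sigma_l+2\theta$ and $|\kappa_l|\le\sigma_l$, (11) gives $|(M_0\psi^J)_l|\le4N\sigma_l+2\theta$. Convexity of the absolute value yields

$$(M_0\chi^{ij})_l\ge-|(M_0\psi^J)_l|\quad\text{for every }l.$$

For $l=i$ we have the stronger bound $(M_0\chi^{ij})_i\ge\tilde\alpha_{ij}\|\tilde h_i-\tilde h_j\|/2$. Also $\kappa_l\chi_l^{ij}\ge-4N\sigma_l$. Hence $\chi=\sum_{i\ne j}\chi^{ij}$ satisfies

$$(M\chi)_l\ge\tau_l/2-8N^3\sigma_l-2N^2\theta,\qquad-4N^3\le\chi_l\le0. \tag{13}$$

Put $\psi=\chi+5N^3\mathbf 1+(56N^3/\varepsilon)\varphi$. Using $(M\mathbf 1)_l=\kappa_l\ge-\sigma_l$, we obtain from (12), (13) and (6)

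$$(M\psi)_l\ge\tau_l/2+N^3\sigma_l-170N^4\theta/\varepsilon\ge1/4.$$

The same estimates give $1\le\psi_l\le\Psi$. □

### 5.5 A circuit for the limit

**Theorem 2** *Suppose Assumption 1 holds and $0<\varepsilon\le1/4$. There is a convex circuit in $p$, with outputs $C_1,\dots,C_N$, such that:*

1. *$\min_Yy_i\le C_i(p)\le y_i$ whenever $y\in Y$ lies over $p$.*
2. *$C_i(p)\ge\check y_i(p)-\varepsilon w_i$ for all $p\in D_\varepsilon$ and every local scheme, of any length.*

*Its size is at most $\varepsilon^{-c}(N\log\varepsilon^{-1})^{c\log^2N}$ and its depth is at most $\varepsilon^{-c}(N\log\varepsilon^{-1})^{c\log N}$, where $c$ depends only on $d$.*

*Proof* If all $V_i$ are affine, go directly to the last step.

*Construction.* For each inequality (9), put $Z_a=\sum_j\tilde\alpha_{aj}+\kappa_a+2$ and, with $\tilde\alpha_{a,i(a)}=0$,

$$P_{aj}=\frac{\tilde\alpha_{aj}}{Z_a},\qquad P_{a0}=\frac{\kappa_a+2}{Z_a},\qquad r_a(x,p)=\frac{2x_{i(a)}-\tilde\ell_a(p)}{Z_a}.$$

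By (10), this is a discounted system with horizon $\Gamma=\omega^{-N}+3$. Let $T$ be its solver from Theorem 1, with accuracy $\theta$. By Lemma 2 there are affine functions $x_j^0$ with $0\le\tilde h_j-x_j^0\le6N$ on $D$. Define

$$x^{l+1}(p)=T\big(r(x^l(p),p),\,x^l(p)\big).$$

Every $x^l$ is computed by a convex circuit in $p$.

*Validity.* Let $p\in D$ and suppose $x^l(p)\le\tilde h(p)$. Since $\tilde g_a(p)\ge0$, the vector $\tilde h(p)$ satisfies (2) for the rewards $r(x^l(p),p)$. Theorem 1 gives $x^l(p)\le x^{l+1}(p)\le\tilde h(p)$. By induction, the error $\xi^l=\tilde h(p)-x^l(p)$ has all entries in $[0,6N]$.

*Accuracy.* Let $p\in D_\varepsilon$, and take the policy, $M$ and $\psi$ of Sect. 5.4. The matrix $M+2I$ has positive row sums and nonpositive off-diagonal entries, so it has a nonnegative inverse. The vector $u$ satisfying the policy's inequalities with equality obeys

$$(M+2I)u=2x^l(p)-\tilde\ell(p).$$

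By (9),

$$\tilde h(p)-u=(M+2I)^{-1}\big(2\xi^l+\tilde g(p)\big)\ge0.$$

In particular $u-x^l(p)\le6N\mathbf 1$. Theorem 1 now gives

$$\xi^{l+1}\le(M+2I)^{-1}(2\xi^l+3\theta\mathbf 1)+6N\theta\mathbf 1.$$

Put $\gamma=(1+1/(8\Psi))^{-1}$. Lemma 8 implies $2(M+2I)^{-1}\psi\le\gamma\psi$. In the weighted norm $|\xi|=\max_j|\xi_j|/\psi_j$ we therefore have $|\xi^{l+1}|\le\gamma|\xi^l|+7N\theta$. Summing the geometric series and using (6),

$$\xi_j^l\le6N\Psi\gamma^l+63N\Psi^2\theta=6N\Psi\gamma^l+\varepsilon/4.$$

Thus some $l=O(\Psi\log(N\Psi/\varepsilon))$, independent of $p$, gives $\xi_j^l\le\varepsilon/3$.

*Outputs.* By Lemmas 2 and 7, there is an affine $\ell_j''$ with $h_j-2\theta\le\tilde h_j+\ell_j''\le h_j$ on $D$. Hence $x_j^l+\ell_j''$ is at most $h_j$ on $D$, and on $D_\varepsilon$ it is at least

$$h_j-\varepsilon/3-2\theta\ge h_j-\varepsilon/2.$$

Substitute this function for $h_j$ in the representation of each nonaffine $V_i$, and keep the affine $V_i$ unchanged. Let $C_i$ be the maximum of the result and the constant $\min_Yy_i$.

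Since $c_i\le w_i$, Lemma 5 gives assertion 1, and assertion 2 when $w_i>0$. When $w_i=0$, assertion 2 follows from Lemma 1. The size and depth bounds follow from Theorem 1, because $m$ and $l$ are $(N/\varepsilon)^{O(1)}$ and $\log\Gamma=O(N\log(N/\varepsilon))$. □

## 6 Using the circuit in constraint propagation and global optimization

**Definition 7** A *redundant linear extension* of (1) adds bounded dependent variables and linear inequalities in such a way that every feasible point of (1) extends to a feasible point of the new problem.

**Theorem 3** *Suppose Assumption 1 holds and $0<\varepsilon\le1/4$. For an absolute constant $c$, there is a redundant linear extension of (1) with at most $\varepsilon^{-c}(N\log\varepsilon^{-1})^{c\log^2N}$ new variables and inequalities that has the following property.*

*Let $\check X',\hat X'$ result from at least $\varepsilon^{-c}(N\log\varepsilon^{-1})^{c\log N}$ passes on the extension, and let $\check X^k,\hat X^k$ result from $k$ passes on (1). For every $k$, every $p\in D_\varepsilon$ and every original variable $z_i$, whose range over the feasible set has width $w_i$,*

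$$\check X'_i(p)\ge\check X_i^k(p)-\varepsilon w_i,\qquad\hat X'_i(p)\le\hat X_i^k(p)+\varepsilon w_i.$$

*Proof* Take the circuit of Theorem 2 with $d=3$, and let $\Delta$ be its depth. For each node $g$ introduce a variable $u_g$ whose bounds contain the range of $g$ on $\boldsymbol p$. Add the following inequalities.

- For a source $\ell$, add $u_g\ge\ell(p)$.
- For a maximum, add $u_g\ge u_{g'}$ for each argument $g'$.
- For a combination $\sum_t\lambda_tg_t$, add $u_g\ge\sum_t\lambda_tu_{g_t}$.
- For the outputs $g$ and $g'$ belonging to $z_i$ and $-z_i$, add $z_i\ge u_g$ and $-z_i\ge u_{g'}$.

By assertion 1 of Theorem 2, setting $u_g=g(p)$ extends each feasible point. In particular $D$ is unchanged, and by Lemma 1 no object becomes empty for $p\in D$.

Write each new inequality as "right side minus left side $\le0$". The forward sweep gives its right side a lower bound at least equal to the same combination of the current lower bounds, or to $\ell(p)$ for a source. The reverse rules for addition and negation [21, Lemmas 3 and 6] transfer this bound to the left side. Bounds on variables never weaken.

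By induction, a node $g$ of depth $l$ satisfies $\check u_g(p)\ge g(p)$ after $l+1$ passes. After $\Delta+2$ passes the outputs have reached the original variables. Assertion 2 of Theorem 2 completes the proof. □

The reduced-space lower bound of [21, Sect. 6.2] minimizes a convex relaxation over $\boldsymbol p$. Suppose that the objective is the variable $z_1$, which can be arranged by adding one variable and one equation. When every $p$ is feasible, the boundary layer has little effect on this bound.

**Proposition 1** *In the setting of Theorem 3, suppose $X(p)\ne\emptyset$ for all $p\in\boldsymbol p$. Then*

$$\inf_{p\in\boldsymbol p}\check X_1'(p)\ \ge\ \sup_k\,\inf_{p\in\boldsymbol p}\check X_1^k(p)-5\varepsilon w_1.$$

*Proof* Let $b$ be the supremum on the right, let $C$ be the output belonging to $z_1$, and let $b'=\max\{b,\min_Yz_1\}$. Theorem 2 gives $C\ge b'-\varepsilon w_1$ on $D_\varepsilon$ and $C\le b'+w_1$ on $D=\boldsymbol p$.

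Let $p^0$ be the center of the box and put $\lambda=(1-\varepsilon)/(1+\varepsilon)$. For every $p\in\boldsymbol p$, the point $\lambda p+(1-\lambda)p^0$ lies in $D_\varepsilon$. Convexity gives

$$C(p)\ge b'-\frac{\varepsilon+1-\lambda}{\lambda}\,w_1\ge b-5\varepsilon w_1.$$

The proof of Theorem 3 shows that $\check X_1'\ge C$ on $D$. □

*Remark 2* For one fixed objective, a redundant inequality could simply state the optimal value. The substance of Theorem 3 is that one extension reproduces the relaxations as functions of $p$. The direct way to do so, by tangent planes at a grid of points, uses a number of inequalities exponential in the dimension of $p$.

## 7 Illustrative example

*Example 1* Let $0<\eta<1$, $p\in[-1,1]^\nu$ and $z\in[0,1]^{\nu+1}$. Consider

$$z_0\ge\frac{1-\eta}\nu\sum_{i=1}^\nu z_i,\qquad z_i\ge z_0,\qquad z_i\ge z_0+\eta p_i\qquad(i=1,\dots,\nu).$$

The convex relaxation of $z_0$ converges to its least feasible value,

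$$\frac{1-\eta}\nu\sum_{i=1}^\nu\max\{0,p_i\}.$$

In one pass, each inequality containing $p$ raises the largest lower bound on the $z_i$ by at most $\eta$, and the others do not raise it. After $k$ passes the relaxation is therefore at most $k\nu\eta$. Thus no bound on the number of passes in terms of $n_f$ and $\varepsilon$ holds for the original formulation. If $\eta$ is produced by repeatedly squaring $1/2$, the number of passes is doubly exponential in the number of squarings.

Describing the limit exactly by linear inequalities in $z_0$ and $p$ takes $2^\nu$ inequalities. By contrast, the redundant extension

$$u_i\in[0,1],\qquad u_i\ge p_i,\qquad z_0\ge\frac{1-\eta}\nu\sum_{i=1}^\nu u_i$$

reaches it in two passes. Here $u_i$ plays the role of the magnified difference $(z_i-z_0)/\eta$, as in (4). There is only one loop and its gain does not depend on $p$, so neither rounding nor recursion is needed.

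## 8 Conclusion

Up to a relative error $\varepsilon$ on $D_\varepsilon$, the result of arbitrarily many passes of reverse McCormick propagation can be obtained in quasi-polynomially many passes on a redundant linear extension of quasi-polynomial size. The bounds depend only on the number of factors and on $\varepsilon$. The same comparison holds against every sound, inclusion monotonic and coherently concave scheme whose updates involve a bounded number of factors.

Three questions remain open here: whether polynomial size suffices, whether the extension can be computed efficiently beyond discounted linear systems, and whether the detection of infeasibility outside $D$ can be accelerated in the same way.

## References

1. Akian, M., Gaubert, S.: Spectral theorem for convex monotone homogeneous maps, and ergodic control. Nonlinear Anal. **52**, 637–679 (2003)
2. Aldous, D., Fill, J.A.: Reversible Markov Chains and Random Walks on Graphs. Unfinished monograph (2002, recompiled 2014)
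3. Amos, B., Xu, L., Kolter, J.Z.: Input convex neural networks. In: Proceedings of ICML, PMLR vol. 70, pp. 146–155 (2017)
4. Belotti, P., Cafieri, S., Lee, J., Liberti, L.: Feasibility-based bounds tightening via fixed points. In: Combinatorial Optimization and Applications, LNCS vol. 6508, pp. 65–76. Springer, Berlin (2010)
5. Benhamou, F., Granvilliers, L.: Automatic generation of numerical redundancies for non-linear constraint solving. Reliab. Comput. **3**, 335–344 (1997)
6. Bordeaux, L., Katsirelos, G., Narodytska, N., Vardi, M.Y.: The complexity of integer bound propagation. J. Artif. Intell. Res. **40**, 657–676 (2011)
7. Cao, H., Khan, K.A.: General convex relaxations of implicit functions and inverse functions. J. Glob. Optim. **86**, 545–572 (2023)
8. Freidlin, M.I., Wentzell, A.D.: Random Perturbations of Dynamical Systems. Springer, New York (1984)
9. Gonzalez, T.F.: Clustering to minimize the maximum intercluster distance. Theor. Comput. Sci. **38**, 293–306 (1985)
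10. Grassmann, W.K., Taksar, M.I., Heyman, D.P.: Regenerative analysis and steady state distributions for Markov chains. Oper. Res. **33**, 1107–1116 (1985)
11. Hertrich, C., Loho, G.: Neural networks and (virtual) extended formulations. arXiv:2411.03006 (2024)
12. Hertrich, C., Stargalla, M.: Tropical circuits with scalar multiplication gates. arXiv:2607.11540 (2026)
13. Kannan, R., Barton, P.I.: Convergence-order analysis of branch-and-bound algorithms for constrained problems. J. Glob. Optim. **71**, 753–813 (2018)
14. Lebbah, Y., Lhomme, O.: Accelerating filtering techniques for numeric CSPs. Artif. Intell. **139**, 109–132 (2002)
15. Madani, O., Thorup, M., Zwick, U.: Discounted deterministic Markov decision processes and discounted all-pairs shortest paths. ACM Trans. Algorithms **6**(2) (2010)
16. Parys, P.: Parity games: Zielonka's algorithm in quasi-polynomial time. In: Proceedings of MFCS, LIPIcs vol. 138 (2019)
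17. Puranik, Y., Sahinidis, N.V.: Domain reduction techniques for global NLP and MINLP optimization. Constraints **22**, 338–376 (2017)
18. Puterman, M.L.: Markov Decision Processes. Wiley, New York (1994)
19. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
20. Stuber, M.D., Scott, J.K., Barton, P.I.: Convex and concave relaxations of implicit functions. Optim. Methods Softw. **30**, 424–460 (2015)
21. Wechsung, A., Scott, J.K., Watson, H.A.J., Barton, P.I.: Reverse propagation of McCormick relaxations. J. Glob. Optim. **63**, 1–36 (2015)
22. Ye, J., Scott, J.K.: Extended McCormick relaxation rules for handling empty arguments representing infeasibility. J. Glob. Optim. **87**, 57–95 (2023)
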